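# Near-Optimal Learning Time for Single-Controller Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Brafman and Tennenholtz showed that an agent in an unknown single-controller stochastic game can learn, in polynomial time, to do almost as well as the best stationary policy with $\epsilon$-return mixing time $T$. We sharpen this to $\tilde O(Nk(T+k')/\epsilon)$ steps for the expected return, where $N$ is the number of states and $k,k'$ are the numbers of actions of the agent and the adversary. The algorithm runs in polynomial time, needs no ergodicity, and incurs no multiplicative loss. We also show that $\Omega(NkT/\epsilon)$ steps are needed even without an adversary. Hence, whenever $T\ge k'$, the bound is optimal in every parameter up to logarithmic factors. If the adversary's actions are not observed, $\tilde O(NkT/\epsilon^2)$ steps suffice, however many actions it has.

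## 1 Introduction

In a zero-sum stochastic game, an *agent* and an *adversary* move through a set of states and play a matrix game in each. In a *single-controller stochastic game* (SCSG), both players affect the payoff, but only the agent affects the next state. A learning agent must discover both the transitions and the matrices. The adversary decides which columns of the matrices it will see, and when.

Brafman and Tennenholtz [5] gave the first polynomial time algorithm for this problem, LSG, building on Kearns and Singh [12] and Monderer and Tennenholtz [16]. In an ergodic SCSG it attains $(1-\phi)(Opt-2\epsilon)$, where $Opt$ is the best value of a stationary policy with $\epsilon$-return mixing time $T$. Its analysis asks for about $(NT/\epsilon)^6$ samples of each action in each state. Their later R-max algorithm [6] covers general stochastic games and removes $\phi$, again with a polynomial of high degree.

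Subsequent work mostly bounds the *regret*, the total shortfall over $n$ steps.

- For general stochastic games, Wei, Hong and Lu [20] obtain $\tilde O(DN\sqrt{kk'n}+D^3N^5kk')$ when all hitting times are at most $D$. Jafarnia-Jahromi, Jain and Nayyar [10] obtain Bayesian regret $\tilde O(HN\sqrt{kk'n})$, where $H$ bounds the span of the bias function.
- For Markov decision processes (MDPs), Boone and Zhang [3] efficiently reach the optimal leading term $\sqrt{HNkn}$. Zamir, Zurek and Chen [21] improve the full bound to $\tilde O(\sqrt{HNkn}+HN^2k)$.
- For an unobserved adversary, see [7] for average reward and [15, 19] for episodic games. The bound of Liu, Luo, Ratliff and Zhang [15] gives a learning time quadratic in the number of states. Episodic MDPs with adversarial rewards now have tight bounds [13, 22]. With episodes of length $T$ and $NT$ time-indexed states, these correspond to $NkT^2/\epsilon^2$ steps.

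We prove that $\tilde O(Nk(T+k')/\epsilon)$ steps suffice in an SCSG. The number of adversary actions is added to the mixing time and does not multiply it. Stated as regret, our analysis gives $\tilde O(\sqrt{HNkn}+HNk+Nkk')$.

Pooling the transition samples across the adversary's actions does not by itself give this bound. The adversary sees the agent's samples, and by timing the disclosure of $Nkk'$ payoffs it steers the value functions on which these samples will be used. A union bound over all value functions costs a factor $N$, and one over all orders of disclosure costs a factor $k'$. We avoid both by evaluating each *change* in the value function only on samples drawn after that change. Our main technical contribution is to show that these changes have small variance under any schedule of disclosures.

Several ingredients come from earlier work. The update is an optimistic form of Littman's minimax-Q [14], with unseen payoffs treated as in R-max. Estimating differences of value functions is the idea behind variance-reduced value iteration [18] and reference-advantage learning [23], and our use of many sample sizes follows multilevel Monte Carlo [9]. Summing variances along a trajectory is standard [1].

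Sections 2 and 3 give the model and the measure of complexity, and Section 4 states the results. Section 5 treats the transitions and Section 6 the payoffs. Section 7 assembles the algorithm. Section 8 proves the lower bound, Section 9 treats an unobserved adversary, and Section 10 concludes. Appendix A states the probabilistic results we use.

## 2 Preliminaries

**Definition 1** *An SCSG $M$ has a set $S$ of $N$ states, $k$ actions for the agent and $k'$ actions for the adversary. It consists of:*

- **Stage games:** *a payoff $r(s,a,b)\in[0,1]$ to the agent for each state $s$, row $a$ and column $b$.*
- **Transitions:** *a distribution $P_{s,a}$ of the next state for each pair $(s,a)$.*

At step $t$ the players choose $a_t$ and $b_t$ in state $s_t$. The agent then observes $b_t$, the payoff $r_t$ and the state $s_{t+1}$. It knows neither $r$ nor $P$ in advance. The adversary may know the game, the history and the agent's current mixed action, but not the draw of $a_t$.

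For a stationary policy $\pi$, let $P^\pi$ be its transition matrix and let $c^\pi(s)=\min_b\sum_a\pi(a|s)r(s,a,b)$. The adversary cannot affect the states, so the expected $t$-step average that $\pi$ guarantees from $s$ is
$$U(s,\pi,t)=\frac1t\sum_{i=0}^{t-1}\big((P^\pi)^ic^\pi\big)(s).$$
The value of $\pi$ is $U(\pi)=\min_s\lim_tU(s,\pi,t)$. In an ergodic game the limit does not depend on $s$.

For a distribution $P$ and a function $f$ on $S$, we write $Pf$, $\mathrm{Var}(f)$ and $\mathrm{sd}(f)$ for the mean, variance and standard deviation, and $\|f\|=(Pf^2)^{1/2}$. The symbols $P_t$ and $\mathrm{Var}_t$ refer to $P_{s_t,a_t}$. We write $x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$. The relation $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithmic factors.

## 3 The Measure of Complexity

Following [5, 12], let $\Pi(\epsilon,T)$ be the set of stationary policies with $\epsilon$-return mixing time at most $T$. This means that $U(s,\pi,t)\ge U(\pi)-\epsilon$ for every state $s$ and every $t\ge T$. Let $Opt(\Pi(\epsilon,T))$ be the supremum of their values. We shall compete with
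$$v_T(M)=\sup_\pi\ \min_s\ \inf_{t\ge T}U(s,\pi,t),$$
where $\pi$ ranges over stationary policies. For every $\epsilon$, we have $v_T(M)\ge Opt(\Pi(\epsilon,T))-\epsilon$.

We first turn the mixing condition into a one-step inequality. Put $L=6T$ and $\theta(x)=x+|x|/L$. The function $\theta$ is increasing.

**Definition 2** *A number $v\in[0,1]$ is* sustainable *if there are a stationary policy $\pi$ and a function $h^*:S\to[-L/2,L/2]$ such that, at every state,*
$$c^\pi-v+P^\pi h^*\ \ge\ \theta(h^*).\tag{1}$$

The number $0$ is always sustainable, and so is any nonnegative number below a sustainable one.

**Lemma 1** *Every $v\in[0,v_T(M))$ is sustainable.*

**Proof:** Take $\pi$ with $U(s,\pi,t)\ge v$ for all $s$ and all $t\ge T$. Put $d_i=(P^\pi)^i(c^\pi-v)$ and $f_j=\sum_{i<j}d_i$. Whenever $j'-j\ge T$, we have $f_{j'}-f_j=(P^\pi)^jf_{j'-j}\ge0$.

For $0\le j<T$ let $D_j=f_{j+2T}+(f_{j+2T}-f_j)$. The two summands are nonnegative and differ by $f_j$, so $|f_j|\le D_j$. Also $0\le f_{j+T}\le f_{j+2T}\le D_j$. Therefore $\sum_{i<3T}|f_i|\le3\sum_jD_j$.

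Expanding gives $\sum_jD_j=\sum_{i<3T}\omega_id_i$ with $0\le\omega_i\le2T$. Let $\omega=\sum_i\omega_i$ and $h^*=\sum_i\omega_if_i/\omega$. Then $|h^*|\le3T$. Since $c^\pi-v+P^\pi f_i=f_i+d_i$,
$$c^\pi-v+P^\pi h^*-h^*=\frac1\omega\sum_jD_j\ \ge\ \frac1{3\omega}\sum_{i<3T}|f_i|\ \ge\ \frac{|h^*|}{6T}.\qquad∎$$

The surplus $|h^*|/L$ plays the part that discounting plays in [21]. It will pay for the noise in the transitions.

## 4 The Main Theorem

Let $n$ be the number of steps and $\delta\in(0,1]$ the allowed failure probability. Put $\ell=\lceil C\ln(2NkTn/\delta)\rceil$ for a sufficiently large absolute constant $C$. Let $M^+$ be obtained from $M$ by raising to $1$ every payoff entry that is never played during the $n$ steps. Then $v_T(M^+)\ge v_T(M)$.

**Theorem 1** *There is an algorithm with inputs $N,k,k',T,n,\delta$, running in time polynomial in $N,k,k',n,\ell$ and the bit length of the payoffs, and a number*
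$$R\lesssim\ell^{13}NkT+\ell Nkk',$$
*such that the following hold for every SCSG, initial state and adversary.*

1. *With probability at least $1-\delta$,*
$$\sum_{t\le n}r_t\ \ge\ n\,v_T(M^+)-R-\sqrt{8n\ln(2/\delta)}.$$
2. *With $\delta=1/n$, the expected total payoff is at least $n\,v_T(M)-R$.*

*In particular, the expected average payoff is at least $Opt(\Pi(\epsilon,T))-2\epsilon$ once $n$ exceeds $\tilde O(Nk(T+k')/\epsilon)$. The actual average meets this bound with probability $1-\delta$ once $n$ also exceeds $32\ln(2/\delta)/\epsilon^2$.*

A term of order $1/\epsilon^2$ for the actual average is present even in a known game, such as matching pennies against a random opponent. The benchmark $M^+$ means that the agent profits from any columns the adversary withholds.

**Theorem 2** *Let $N,k\ge2$, $T\ge32$, $0<\epsilon\le1/64$ and $n\le(N-1)kT/(2048\epsilon)$. For every algorithm there are an ergodic SCSG, with payoffs independent of the adversary, and an initial state, for which the expected $n$-step average payoff is below $Opt(\Pi(\epsilon,T))-2\epsilon$.*

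**Theorem 3** *Suppose that the agent observes only states, its own actions and its payoffs. Given also $\epsilon\in(0,1)$, a polynomial time algorithm attains average payoff at least $Opt(\Pi(\epsilon,T))-2\epsilon$, with probability $1-\delta$, once $n$ exceeds $\tilde O(NkT/\epsilon^2)$. This bound does not depend on $k'$.*

Two observations underlie the upper bounds.

1. In an SCSG, the adversary can change the worth of a row by at most 1, although values range over an interval of order $T$. An old value function therefore cannot drift upward by more than a constant under any action played later. This controls the variance of the difference between old and current values (Section 5).
2. That argument does not depend on why or when the values changed. Each payoff entry can thus be incorporated as soon as it is seen, at a cost of at most 1 (Section 6).

The analysis of an entire execution uses $O(Nkn^2\ell^2)$ probabilistic statements, each failing with probability $O(\ell e^{-\ell})$. By the choice of $\ell$, they hold together with probability at least $1-\delta/2$. We call this the *good event*.

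## 5 Global Exploration

A *run* is a sequence of at most $n$ consecutive steps, renumbered from 1. During a run the agent holds functions $h_1\ge h_2\ge\cdots$ from $S$ to $[-L,L]$, where $h_t$ is determined before step $t$. This section shows how to maintain upper estimates $W_t(s,a)$ of $P_{s,a}h_t$.

Given a function $D\ge0$ and states $z_1,\dots,z_m$, define $\mathrm{Low}(D;z_1,\dots,z_m)$ as follows. If $m<13\ell$, it is 0. Otherwise, form $13\ell$ disjoint groups of $q=\lfloor m/(13\ell)\rfloor$ samples, sum $D$ over each group, and divide the smallest sum by $q+1$.

**Lemma 2** *If $D$ is fixed and the $z_i$ are independent with law $P$, then with probability $1-O(\ell e^{-\ell})$,*
$$0\ \le\ PD-\mathrm{Low}(D;z_1,\dots,z_m)\ \lesssim\ \frac{\ell\,\mathrm{sd}(D)}{\sqrt m}+\frac{\ell^2PD}{m}.$$

**Proof:** The cases $m<13\ell$ and $PD=0$ are immediate. Otherwise, by (A1), each group sum is below $(q+1)PD$ with probability at least $1/13$. So the left inequality fails with probability at most $(12/13)^{13\ell}\le e^{-\ell}$. By (A2), each group sum is at least $(q-\ell)PD-\mathrm{sd}(D)\sqrt{2q\ell}$, except with probability $e^{-\ell}$. Since $q+1\ge m/(13\ell)$, the right inequality follows. ∎

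**The tracker.** Each pair $(s,a)$ starts the run with $W(s,a)=L$. Let $f_i$ be the function $h_t$ held at the pair's $i$-th visit, and let $z_i$ be the state reached on that visit. Put $f_i\equiv L$ for $i\le0$. After visit $i$, compute
$$W^{(i)}=L-\sum_{m=1,2,4,\dots;\ m\le i}\mathrm{Low}\big(f_{i-2m+1}-f_{i-m+1};\ z_{i-m+1},\dots,z_i\big).\tag{2}$$
Round $W^{(i)}$ up to a multiple of $1/n$, and replace $W(s,a)$ by the result if it is smaller.

We may regard each pair's successive next states as drawn in advance and hidden until used. Each difference in (2) is determined before the first of its samples is revealed, so Lemma 2 applies to it. The differences sum to $L-f_i$. Hence $W^{(i)}\ge P_{s,a}f_i$ on the good event, and by monotonicity
$$W_t(s,a)\ \ge\ W_{t+1}(s,a)\ \ge\ P_{s,a}h_t\qquad\text{for all }t,s,a.\tag{3}$$

**Definition 3** *A run is* regular *if at every step $W_t(s,a)\le h_t(s)+5$ for all pairs, and $W_t(s_t,a_t)\ge h_t(s_t)-5$.*

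**Lemma 3** *On the good event, the first $\tau$ steps of a regular run satisfy, for every $\tau$,*
$$\sum_{t\le\tau}\big(W_t(s_t,a_t)-h_t(s_t)\big)\ \le\ \frac1{2L}\sum_{t\le\tau}|h_t(s_t)|+O(\ell^{12}NkL).$$

The proof occupies the rest of this section. Fix $\tau$, let sums over $t$ range up to $\tau$, and put
$$e_t=W_t(s_t,a_t)-P_th_t\ge0,\qquad E=\sum_te_t,\qquad X=\sum_t|h_t(s_t)|,\qquad\Phi=X+LE+NL^2\ell.$$
Regularity and (3) give, for all $u\le t$,
$$P_th_u-h_u(s_t)\le5,\qquad|P_th_t-h_t(s_t)|\le5+e_t.\tag{4}$$

For $0\le j\le\lceil\log_2n\rceil$, cut $\{1,\dots,\tau\}$ into consecutive intervals of length $2^j$, the last possibly shorter. These are the *dyadic intervals* of level $j$. Let $u_j(t)$ be the first time in the one that contains $t$, and put $A_{j,t}=h_{u_j(t)}-h_t\ge0$.

Let $\sigma_0$ be the power of two in $(1/(2n),1/n]$. A *scale* is a power of two that is at least $\sigma_0$. Define
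$$G_t=\mathrm{Var}_t(h_t)+\max_{j,\ \sigma\le|P_th_t|}\frac{|P_th_t|}{\sigma}\,\mathrm{Var}_t(A_{j,t}\wedge\sigma),$$
where $\sigma$ ranges over scales and an empty maximum is 0. We first bound the sum of the $G_t$, and then show that they control the standard deviations arising from (2).

**Lemma 4** *On the good event, a regular run has $\sum_t\mathrm{Var}_t(h_t)\lesssim\Phi$ and $\sum_tG_t\lesssim\ell^2\Phi$.*

**Proof:** Let $g_t:S\to[-K,K]$ be determined before step $t$, and suppose that $\sum_{t<\tau}\sum_s|g_{t+1}(s)-g_t(s)|\le J$. We have
$$\mathrm{Var}_t(g_t)\le\big[P_tg_t^2-g_t(s_{t+1})^2\big]+\big[g_t(s_{t+1})^2-g_t(s_t)^2\big]+2g_t(s_t)\big(g_t(s_t)-P_tg_t\big).$$
The first bracket is a martingale difference bounded by $K^2$, with conditional variance at most $4K^2\mathrm{Var}_t(g_t)$. By (A3) with $\lambda=1/(8K^2)$, its sum is at most $\frac12\sum_t\mathrm{Var}_t(g_t)+8K^2\ell$. The second bracket sums to at most $K^2+2KJ$. Hence
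$$\sum_t\mathrm{Var}_t(g_t)\le4\sum_tg_t(s_t)\big(g_t(s_t)-P_tg_t\big)+O(KJ+K^2\ell).\tag{5}$$
Taking $g_t=h_t$, $K=L$ and $J=2NL$, and using (4), proves the first claim.

Now fix a level $j$ and a power of two $\rho\in[\sigma_0/L,1]$. There are $O(\ell^2)$ such choices. Take
$$g_t=(\rho|h_t|-A_{j,t})_+ .$$
We may use $K=\rho L$ and $J=6NL$, because $h_t$ and $h_{u_j(t)}$ both decrease in $t$. If $g_t(s_t)>0$, then (4) gives
$$g_t(s_t)-P_tg_t\le\rho\big(|h_t(s_t)|-P_t|h_t|\big)+P_tA_{j,t}-A_{j,t}(s_t)\le15+2e_t.$$
Since $0\le g_t(s_t)\le\rho|h_t(s_t)|$, inequality (5) yields $\sum_t\mathrm{Var}_t(g_t)\lesssim\rho\Phi$.

Finally, write $\mu=P_th_t$. Given a scale $\sigma\le|\mu|$, choose $\rho$ with $\sigma\le\rho|\mu|<2\sigma$. The function $A_{j,t}\wedge\sigma$ is a 1-Lipschitz function of $(\rho|\mu|-A_{j,t})_+$, which differs from $g_t$ by at most $\rho|h_t-\mu|$. Therefore
$$\frac{|\mu|}\sigma\mathrm{Var}_t(A_{j,t}\wedge\sigma)\le\frac4\rho\mathrm{Var}_t(g_t)+4\mathrm{Var}_t(h_t).$$
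Bounding the maximum in $G_t$ by the sum over $(j,\rho)$ proves the second claim. ∎

The next lemma is deterministic and uses only the monotonicity of $h_t$.

**Lemma 5** *Let $t_0<\dots<t_K\le\tau$ be any visit times of one pair, whose transition law is $P$. Then*
$$\sum_{w=1}^K\mathrm{sd}(h_{t_{w-1}}-h_{t_w})\ \lesssim\ \ell^3\sqrt{\mathcal G}+\frac{\ell(K+1)}n,\qquad\text{where }\mathcal G=\sum_{w=0}^KG_{t_w}.$$

**Proof:** We repeatedly use the following fact. If $Y_0,\dots,Y_q$, with $q\le n$, is a monotone sequence of nonnegative functions, then
$$\sum_{i=1}^q\|Y_i-Y_{i-1}\|\lesssim\Big(\ell\sum_{i=0}^q\|Y_i\|^2\Big)^{1/2}.\tag{6}$$
By reversal we may assume that the sequence increases. Then $\sum_{i\le p}(Y_i-Y_{i-1})^2\le Y_p^2$. Summing over $p$ gives $\sum_i(q-i+1)\|Y_i-Y_{i-1}\|^2\le\sum_p\|Y_p\|^2$, and Cauchy–Schwarz gives (6).

Call $(t_{w-1},t_w)$ *link* $w$. Its contribution is at most $\sqrt{G_{t_{w-1}}}+\sqrt{G_{t_w}}$. So any $O(\ell)$ links contribute $O(\sqrt{\ell\mathcal G})$ in total.

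*Stretches.* The mean $\mu(t)=Ph_t$ decreases in $t$. Group the visits according to whether $|\mu|\le2\sigma_0$, or $\mu\in(H/2,H]$, or $-\mu\in(H/2,H]$, for a power of two $H\ge4\sigma_0$. This gives $O(\ell)$ *stretches* of consecutive visits, with $O(\ell)$ links between them.

In the stretch with $|\mu|\le2\sigma_0$ we have $\|h_t\|^2\le G_t+4/n^2$. Applying (6) to $(h_t)_+$ and $(-h_t)_+$ bounds its contribution as required. It remains to show that each other stretch contributes $O(\ell^2\sqrt{\mathcal G})$, plus $2/n$ per link. Fix such a stretch and put $\bar\sigma=H/4$.

*Blocks.* For a scale $\sigma\le\bar\sigma$, a *$\sigma$-block* is a maximal dyadic interval over which $\mu$ falls by at most $\sigma/2$. The $\sigma$-blocks partition $\{1,\dots,\tau\}$, and the partitions get coarser as $\sigma$ grows.

Only $O(\ell H/\sigma)$ of the $\sigma$-blocks meet the time span of the stretch. Indeed, the parent of such a block, if it has one, meets the span and has a fall above $\sigma/2$. On each level, at most $H/\sigma$ such parents lie inside the span and at most two extend beyond it.

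Let $A^\sigma(t)=h_u-h_t$, where $u$ is the first time of the $\sigma$-block containing $t$. This is one of the functions $A_{j,t}$. It increases with $\sigma$, increases with $t$ inside a block, and has mean at most $\sigma/2$. Define
$$B^\sigma=A^\sigma\wedge2\sigma,\qquad Y^\sigma=B^\sigma\,\mathbf 1\{A^\sigma>\sigma\},$$
$$Y^+(t)=(h_t-2H)_+,\qquad Y^-(t)=(2H-h_t)_+\,\mathbf 1\{A^{\bar\sigma}(t)>\bar\sigma\}.$$
At a visit $t$ of the stretch we have $2\sigma\le H/2<|\mu(t)|$. Also, pointwise,
$$Y^\sigma\le2|B^\sigma-PB^\sigma|,\qquad Y^+\le|h_t-\mu(t)|,\qquad Y^-\le|h_t-\mu(t)|+12Y^{\bar\sigma}.$$
The definition of $G_t$ therefore gives
$$\mathrm{Var}(B^\sigma(t))\le\frac{4\sigma}HG_t,\qquad\|Y^\sigma(t)\|^2\le\frac{16\sigma}HG_t,\qquad\|Y^\pm(t)\|^2\lesssim G_t.\tag{7}$$

*Splitting a link.* Set aside the $O(\ell)$ links whose ends lie in different $\bar\sigma$-blocks. For any other link $w$, let $\sigma_w$ be the least scale at which its ends share a block. Write $D=h_{t_{w-1}}-h_{t_w}$ and $\partial F=F(t_w)-F(t_{w-1})$. For $\sigma\ge\sigma_w$ we have $\partial A^\sigma=D$. We claim that, pointwise,
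$$0\le D-\partial B^{\sigma_w}\le\sum_{\sigma_w<\sigma\le\bar\sigma}\partial Y^\sigma+|\partial Y^+|+\partial Y^-.\tag{8}$$
We have $0\le\partial B^{\sigma_w}\le D$, and all terms on the right are nonnegative. Fix a state, and look for the least $\sigma\in[\sigma_w,\bar\sigma]$ with $A^\sigma(t_w)\le2\sigma$ at that state.

- If it is $\sigma_w$, then $D=\partial B^{\sigma_w}$.
- If it is larger, then $A^\sigma(t_w)\ge A^{\sigma/2}(t_w)>\sigma$. So $Y^\sigma(t_w)=A^\sigma(t_w)$, and $\partial Y^\sigma\ge D$.
- If there is none, the indicator in $Y^-(t_w)$ equals 1, so $|\partial Y^+|+\partial Y^-\ge D$.

This proves (8).

*Summing.* Apply (6) to $Y^\sigma$ in each $\sigma$-block, then Cauchy–Schwarz over the blocks, then (7). The norms $\|\partial Y^\sigma\|$ of links inside $\sigma$-blocks sum to
$$O\Big(\sqrt{\ell\cdot\frac{\ell H}\sigma\cdot\frac\sigma H\,\mathcal G}\Big)=O(\ell\sqrt{\mathcal G}).$$
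The same bound holds for $Y^+$ and $Y^-$, which are monotone inside $\bar\sigma$-blocks.

A link with $\sigma_w=\sigma>\sigma_0$ joins different $(\sigma/2)$-blocks, so there are $O(\ell H/\sigma)$ such links. By (7) and Cauchy–Schwarz, their terms $\mathrm{sd}(\partial B^\sigma)$ sum to $O(\sqrt{\ell\mathcal G})$. A link with $\sigma_w=\sigma_0$ has $\mathrm{sd}(\partial B^{\sigma_0})\le2/n$. Summing over the $O(\ell)$ scales and using (8) finishes the proof. ∎

**Proof of Lemma 3:** Fix a pair with law $P$, and let $\mathcal G_{s,a}$ be the sum of $G_t$ over its visits. With $W^{(0)}=L$, the error $e_t$ at its $i$-th visit is at most
$$(W^{(i-1)}-Pf_{i-1})+P(f_{i-1}-f_i)+1/n.$$
By Lemma 2, the errors of the pair sum to at most a constant times
$$L+\sum_{m}\sum_{p}\Big(\frac{\ell\,\mathrm{sd}(f_{p-m}-f_p)}{\sqrt m}+\frac{\ell^2P(f_{p-m}-f_p)}m\Big).$$
Here $m\le n$ ranges over powers of two, and $p$ over the visits up to time $\tau$.

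For each $m$, the means $P(f_{p-m}-f_p)$ sum to at most $2mL$. For the standard deviations, split the indices $p$ into residue classes modulo $m$. The first term of a class is $\mathrm{sd}(f_p)$, which is at most $\sqrt{G_t}$ at that visit. Lemma 5 bounds the other terms. Cauchy–Schwarz over the classes gives
$$\sum_p\mathrm{sd}(f_{p-m}-f_p)\lesssim\ell^3\sqrt{m\,\mathcal G_{s,a}}+\ell .$$
The pair thus contributes $O(\ell^3L+\ell^5\sqrt{\mathcal G_{s,a}})$ to $E$. Sum over pairs, and use Lemma 4 and the arithmetic–geometric mean inequality:
$$E\le O\big(\ell^3NkL+\ell^6\sqrt{Nk\Phi}\big)\le\frac{\Phi}{8L}+O(\ell^{12}NkL).$$
Since $\Phi/L=X/L+E+NL\ell$, it follows that $\Phi/L\le2X/L+O(\ell^{12}NkL)$.

Finally,
$$W_t(s_t,a_t)-h_t(s_t)=e_t+\big[P_th_t-h_t(s_{t+1})\big]+\big[h_t(s_{t+1})-h_t(s_t)\big].$$
The last bracket sums to $O(NL)$. For the first bracket, use Lemma 4 and (A3), with $\lambda$ a small constant times $1/L$. Its sum is at most $\Phi/(8L)+O(L\ell)$. The total is at most $\Phi/(4L)+O(\ell^{12}NkL)$, which gives the claim. ∎

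## 6 Local Exploration and Exploitation

We now describe a run that aims at a given target $v\in[0,1]$. Let $\hat r(s,a,b)$ be the true payoff if the entry has been observed, and 1 otherwise. Define
$$\mathrm{val}(s)=\max_x\min_b\sum_ax(a)\big(\hat r(s,a,b)+W(s,a)\big),\qquad h(s)=\theta^{-1}(\mathrm{val}(s)-v),\tag{9}$$
where $x$ ranges over mixed actions.

The procedure **Run**$(v)$ starts a fresh tracker, computes $h$ from (9), and repeats the following.

1. Draw $a_t$ from a maximizer $x_t$ in (9) at the current state $s_t$.
2. Observe the outcome, and update $\hat r(s_t,a_t,b_t)$ and $W(s_t,a_t)$.
3. Recompute $h(s_t)$. If it is below $-L/2$, stop and declare $v$ *refuted*.

Since $\hat r$ and $W$ only decrease, so does $h$. Since $\mathrm{val}(s)\le L+1=\theta(L)$, we have $h\le L$. So this is a run in the sense of Section 5.

**Lemma 6** *There are an integer $\Gamma\lesssim\ell^{12}NkL+Nkk'$ and martingale differences $\xi_t$ with $|\xi_t|\le2$ such that, on the good event:*

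1. *A target that is sustainable in $M^+$ is never refuted.*
2. *For every target $v$, every initial part of the run satisfies $\sum_t(v-r_t-\xi_t)\le\Gamma$.*

**Proof:** Let $\pi,h^*$ satisfy (1) in $M^+$. We show by induction that $W_t(s,a)\ge P_{s,a}h^*$ for all pairs. This holds initially. Suppose it holds at time $t$. Since $\hat r$ dominates the payoffs of $M^+$, substituting $\pi$ in (9) gives $\theta(h_t)\ge\theta(h^*)$. So $h_t\ge h^*\ge-L/2$, and (3) carries the induction to time $t+1$. The good event makes no reference to $h^*$, so it does not matter that $M^+$ is random.

For the second claim, $\mathrm{val}(s)\ge W(s,a)$ for every row, because $\hat r\ge0$. A row in the support of $x_t$ earns exactly $\mathrm{val}(s_t)$ against an optimal mixed column, so it has $W\ge\mathrm{val}(s_t)-1$. As $h\le\mathrm{val}\le h+2$, the run is regular.

Put $y_t(a)=\hat r_t(s_t,a,b_t)+W_t(s_t,a)$ and $\xi_t=\sum_ax_t(a)y_t(a)-y_t(a_t)$. These are martingale differences, and $|\xi_t|\le2$ by the preceding paragraph. By (9), $v+\theta(h_t(s_t))\le y_t(a_t)+\xi_t$. That is,
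$$v-r_t-\xi_t\le\big[\hat r_t(s_t,a_t,b_t)-r_t\big]+W_t(s_t,a_t)-h_t(s_t)-\frac{|h_t(s_t)|}L.$$
The bracket is at most 1, and vanishes unless the entry is played for the first time. It therefore sums to at most $Nkk'$. Lemma 3 bounds the rest. ∎

## 7 The Algorithm and Its Analysis

It remains to find the right target. A target that survives one run may be refuted later, when the adversary discloses more. We therefore use a search whose step can both shrink and grow.

1. Set $u=1$ and $j=0$.
2. Execute Run$(v)$ with $v=(u-2^{-j})_+$, for at most $2^j\Gamma$ steps.
3. If $v$ was refuted, set $u=v$ and $j=(j-1)_+$. Otherwise call the run *completed*, and set $j=j+1$.
4. Return to step 2. Halt as soon as $n$ steps have been played.

Each step of play needs one matrix game solution and one evaluation of (2). The rounding of $W$ keeps all numbers at polynomial length.

**Proof of Theorem 1:** Work on the good event. Let $v^*$ be the supremum of the numbers sustainable in $M^+$. By Lemma 1, $v^*\ge v_T(M^+)$.

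By Lemma 6, a refuted target is positive and at least $v^*$. So the gap $d=u-v^*$ stays nonnegative. A refutation at index $j$ lowers $d$ by exactly $2^{-j}$, and is possible only for $j\ge1$. In particular, there are no more refuted runs than completed runs.

Define the *loss* of a run as $\sum_t(v^*-r_t-\xi_t)$. A run of length $\tau\le2^j\Gamma$ has loss at most
$$\Gamma+\tau(2^{-j}-d)\le2\Gamma.$$
Call a completed run *far* if $d\ge4\cdot2^{-j}$, and *near* otherwise. A far run has loss at most $-2\Gamma$.

Between two completed runs of index $j$, a run of index $j+1$ is refuted, which lowers $d$ by $2^{-j-1}$. Hence each index has at most 8 near runs. Completed runs have $j\le\log_2n$, so there are $O(\ell)$ near runs in all. Allowing for one unfinished run, the total loss is at most
$$2\Gamma(\#\text{refuted}+\#\text{near}+1-\#\text{far})\le2\Gamma(2\,\#\text{near}+1)\lesssim\ell\,\Gamma.\tag{10}$$

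By (A4), $\sum_{t\le n}\xi_t\le\sqrt{8n\ln(2/\delta)}$ with probability at least $1-\delta/2$. This proves part 1. For part 2, the $\xi_t$ have mean zero, and outside the good event the total loss is at most $3n$. With $\delta=1/n$, that case adds only a constant to the expectation.

The statements about $Opt$ follow on dividing by $n$. ∎

The mixing time entered only through Lemma 1, so the algorithm may be run with any integer $L\ge6$. Suppose that $c^\pi-g+P^\pi h\ge h$ for some policy $\pi$, number $g$ and function $h:S\to[0,H]$, where $H\ge1$ is known. This is the usual bias span condition. Then $(g-H/L)_+$ is sustainable whenever $L\ge2H$. Taking $L=\lceil6H+\sqrt{Hn/(Nk)}\rceil$ gives regret
$$\tilde O\big(\sqrt{HNkn}+HNk+Nkk'\big)$$
against $g$, as stated in the introduction.

## 8 A Lower Bound

We use a variant of the two-level construction of Jaksch, Ortner and Auer [11].

**Proof of Theorem 2:** Let $D=T/16$ and $p=16\epsilon/D$. There are $m=N-1$ low states with payoff 0, and one high state with payoff 1. The high state is left with probability $1/D$ at each step. Each low state has one special action, which leads to the high state with probability $p$. Its other actions do so with probability $\gamma$. Every transition that does not end in the high state ends in a uniformly random low state.

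The policy that plays the special actions has value
$$g=\frac{pD}{1+pD}\ge12.8\,\epsilon.$$
From any start, its expected payoff after $i$ transitions is at least $g-g(1-p-1/D)^i$. Its total shortfall is thus at most $gD\le\epsilon T$. So it belongs to $\Pi(\epsilon,T)$, and $Opt(\Pi(\epsilon,T))-2\epsilon\ge10.8\,\epsilon$.

First take $\gamma=0$. Choose the special actions independently and uniformly, and start in a uniform low state. Extend the play until there have been $n$ visits to low states. The states visited are independent and uniform. Condition on them, and let $n_s$ be the number of visits to $s$.

Until the first jump from $s$ to the high state, play agrees with play in the game where $s$ has no special action. In that game, the agent's choices are independent of which action at $s$ was chosen as special. So the expected number of special plays at $s$, up to and including the first jump, is at most $n_s/k$. A jump from $s$ therefore occurs with probability at most $pn_s/k$, and at most $n_s-1$ visits follow it.

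Summing over $s$ and averaging, the expected number of special plays is at most
$$\frac nk+\frac{pn^2}{mk}\le\frac n2+\frac n8 .$$
Each brings an expected payoff of at most $pD=16\epsilon$. Hence, for some choice of special actions and initial state, the expected average payoff is at most $10\epsilon$.

This payoff is continuous in $\gamma$, so it stays below $10.8\,\epsilon$ for a small $\gamma>0$. All transition probabilities are then positive, and the game is ergodic. ∎

## 9 An Unobserved Adversary

Lemma 3 does not depend on how the stage games are learned. When columns are unobserved, we place a bandit algorithm at each state, as in V-learning [2, 19].

**Proof of Theorem 3:** We may assume $n\ge1/\epsilon$. We modify Run$(v)$, keeping the tracker and starting from $h\equiv L$. At a state $s$, define the *margin* of a row and the *tolerance* by
$$\beta(a)=W(s,a)-v-\theta(h(s)),\qquad\eta=\tfrac12\max(\epsilon,|h(s)|/L).$$
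A *trial* at $s$ is a period during which $h(s)$ is constant. Margins only decrease within a trial. Each trial uses a fresh copy of the bandit algorithm in (A5).

On a visit, the bandit proposes a row $a$. If $\beta(a)\ge-3$, we play it and report the gain $r_t+\beta(a)$. Otherwise we play a row of largest margin and report $-2$. Either way, the gain assigned to row $a$ is at least $r(s,a,b_t)+\beta(a)$.

To *lower* $s$ means to decrease $\theta(h(s))$ by $\eta/2$ and start a new trial. After updating $W$, we apply two rules, where $C_0$ is the constant in (A5).

1. If the $q$ gains reported in the trial sum to less than $-\eta q-C_0^2\ell^2k/\eta$, lower $s$.
2. While all margins at $s$ are below $-2$, lower $s$.

The target is refuted if $h(s)<-L/2$. At the start of every step, some margin is at least $-2$. So the reported gain never exceeds $r_t+\beta(a_t)$.

We claim that, on the good event, all margins stay below $1/4$. They are negative initially. While the claim holds, gains lie in $[-3,2]$, so (A5) applies. Since $C_0\ell\sqrt{kq}\le\eta q/2+C_0^2\ell^2k/(2\eta)$, rule 1 fires only when every row has average gain below $-\eta/2$. Thus under either rule all margins are negative just before lowering, and lowering raises them by at most $1/4$. This proves the claim. Played rows have margin at least $-3$, so the run is regular.

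Suppose that $\pi,h^*$ satisfy (1) in $M$, and that $h\ge h^*$ so far. By (3), against every column the $\pi$-average of payoff plus margin is at least $\theta(h^*(s))-\theta(h(s))$. When either rule fires, this number is therefore below $-\eta/2$. Lowering preserves $h\ge h^*$, so a sustainable target is never refuted.

Each lowering decreases $h(s)$ by at least $\max(\epsilon,|h(s)|/L)/8$, so each state has $O(L\ell)$ trials. By rule 1, the gains reported in a trial of length $q$ sum to at least $-\eta q-O(\ell^2k/\epsilon)$. Summing over all trials in $\tau$ steps gives
$$\sum_t\big(v+\theta(h_t(s_t))-W_t(s_t,a_t)-r_t\big)\le\frac{\epsilon\tau}2+\frac1{2L}\sum_t|h_t(s_t)|+O\Big(\frac{\ell^3NkL}\epsilon\Big).$$
Adding the inequality of Lemma 3 yields $\sum_t(v-r_t-\epsilon/2)\lesssim\ell^{12}NkL/\epsilon$.

So both claims of Lemma 6 hold with $M$ in place of $M^+$, with $\epsilon/2$ in place of $\xi_t$, and with $\Gamma\lesssim\ell^{12}NkL/\epsilon$. The derivation of (10) used nothing else. Hence
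$$\sum_{t\le n}r_t\ge n\,v_T(M)-\epsilon n/2-O(\ell^{13}NkT/\epsilon),$$
which proves the theorem. ∎

## 10 Conclusion

For $T\ge k'$, reaching near-optimal expected return in an SCSG takes $\tilde\Theta(NkT/\epsilon)$ steps, the same as with no adversary. The adversary's power to withhold columns adds only $\tilde O(Nkk')$ to the total loss.

Some questions remain open. We do not know whether the term $Nkk'/\epsilon$ is needed when $T<k'$, or whether the extra factor $1/\epsilon$ in Theorem 3 can be removed. As in the main theorem of [5], $T$ is an input to the algorithm. The powers of the logarithm are large, and we have not tried to reduce them.

## A Probabilistic Bounds

**(A1)** (Feige [8].) If $X_1,\dots,X_q$ are independent, nonnegative and of mean 1, then $\Pr[\sum_iX_i<q+1]\ge1/13$.

**(A2)** (Bernstein; see [4].) Let $X_1,\dots,X_q$ be independent and nonnegative, each with mean $\mu$ and variance $V$. With probability at least $1-e^{-\ell}$, we have $\sum_iX_i\ge q\mu-\sqrt{2qV\ell}-\mu\ell$.

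**(A3)** (Freedman's inequality.) Let $Z_t$ be martingale differences with $|Z_t|\le b$ and conditional variances $V_t$, and fix $0<\lambda\le1/b$. With probability at least $1-e^{-\ell}$, for all $\tau$,
$$\sum_{t\le\tau}Z_t\le\lambda\sum_{t\le\tau}V_t+\ell/\lambda .$$
Indeed, $e^x\le1+x+x^2$ for $|x|\le1$, so $\exp\sum_t(\lambda Z_t-\lambda^2V_t)$ is a nonnegative supermartingale.

**(A4)** (Azuma–Hoeffding.) If $Z_t$ are martingale differences with $|Z_t|\le b$, then $\Pr[\sum_{t\le n}Z_t>x]\le e^{-x^2/(2nb^2)}$ for every $x>0$.

**(A5)** (Neu [17], Theorem 1, rescaled.) Run the anytime version of Exp3-IX on $k$ arms, with gains in $[-3,2]$ that may depend on the past. For each fixed $q$ and each $\ell\ge\max(1,\ln k)$, the following holds with probability at least $1-e^{-\ell}$. After $q$ rounds, the total gain of every arm exceeds the algorithm's by at most $C_0\ell\sqrt{kq}$, where $C_0$ is an absolute constant.
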